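# A k Nearest Neighbor Algorithm with Optimal Worst-Case Search Time for Nearly Uniform Random Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give an exact k nearest neighbor algorithm for n independent training samples in the unit cube of dimension d ≥ 2, whose average density is bounded above and away from zero. With probability one, it answers every test sample in $\mathbb R^d$, for every k, in O(d² + k) steps on a real random access machine with the floor function. The constant is absolute, and a nearest neighbor never costs more than 2d + 1 distance calculations. For a test sample independent of the training samples, the expected time is O(d + k). For fixed d and density bounds, the index has an expected size of O(n) bits besides the samples and is built in O(n log n) expected time; these two constants grow rapidly with d. It is also proved that, for k ≤ n − d, no deterministic search on this machine has a smaller order of worst-case time, whatever its storage.**

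***Index Terms*—Bucketing, k nearest neighbors, lower bounds, nonparametric pattern recognition, preprocessing, worst-case search time.**

## I. Introduction

Nonparametric classifiers and density estimators spend much of their time finding the $k$ training samples nearest to a test sample. For randomly placed training samples this can be done, on the average, in a time independent of their number $n$. An average, however, says little about the slowest test sample, and the known bounds grow at least exponentially with the dimension $d$.

Kim and Park [1] introduced the ordered partition. For uniform samples in a cube and large $n$, they derived a constant expected search time and bounded the expected number of examined samples by $\prod_{i=1}^d(\sqrt i\,k^{1/i}+1)$. This bound exceeds $\sqrt{d!}\,k^{1+1/2+\cdots+1/d}$. Their tree occupies $O(n)$ words.

Bentley *et al.* [2] had obtained a constant expected time for one neighbor by searching a regular grid. They allowed densities bounded above and below on a bounded convex region. The fullest cell of such a grid holds on the order of $\log n/\log\log n$ samples [3], so the time is not constant for all test samples.

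Friedman *et al.* [4] studied the $k$-$d$ tree, whose descent takes logarithmic time. Bazzani and Dasgupta [5] recently proved that, for uniform samples and leaves of at least logarithmic size, its search visits $2^{O(d)}$ leaves with high probability. Blelloch and Dobson [6] obtained the expected time $O(\log n+k\log k)$ for a new test sample, assuming fixed dimension, bounded expansion, and polynomial spread.

For arbitrary training samples, Afshani and Chan [7] achieved the worst-case time $O(\log n+k)$ with linear storage in the plane. Clarkson [8] achieved logarithmic time for one neighbor in fixed dimension, with storage about $n^{\lceil d/2\rceil}$. Pătraşcu and Thorup [9] showed that constant time with linear storage is impossible even for predecessor search among arbitrary integers. For random keys on a line, Belazzougui *et al.* [10] obtained constant time with high probability using slightly superlinear storage.

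Drost and Ilic [11] proposed the structure closest to the present one. They approximate the Voronoi diagram in three dimensions by a hierarchy of voxels, and report an exact search in approximately $O(\log\log n)$ time. Cells with a few stored candidates also appear in the approximate Voronoi diagrams of Arya and Malamatos [12].

This correspondence replaces the constant *expected* time of [1] and [2] by the *worst-case* time $O(d^2+k)$, for independent samples in a cube with average density bounded above and below. We know of no earlier exact method for $d\ge2$ that has linear expected storage and a worst-case time independent of $n$, even for uniform samples in the plane and $k=1$. Our index takes $O(n)$ bits on the average, which is $o(n)$ words. The price is that the constants for storage and preprocessing grow faster than exponentially with $d$, so these two bounds concern fixed $d$ and large $n$.

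The method rests on two ideas. First, we partition the set of all test samples, and refine each cell until only a few training samples remain in doubt in each of its parts. Near ties among $2d+2$ distances are so rare that a cell needs a bounded expected number of parts. This moves the randomness from the time to the storage, as in the two-level hashing of Fredman *et al.* [13]. Second, we order the training samples so that the lists of a cell have short descriptions. Permuting the data to shorten a geometric index follows Bose *et al.* [14]. Dyadic boxes of equal volume, which we use near the boundary, also occur in the analysis of Har-Peled and Harb [15].

Section II gives the algorithm and Section III its analysis. Section IV proves the matching lower bound and concludes.

## II. Search Procedure

Let $d\ge2$, $n\ge2$, and $I=[0,1]^d$. The training samples $X_1,\dots,X_n\in I$ are independent and have densities, not necessarily equal, whose average $f$ satisfies

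$$0<\alpha\le f(x)\le\beta\qquad(x\in I).\tag{1}$$

Given a test sample $q\in\mathbb R^d$ and $k\in\{1,\dots,n\}$, we must report $k$ nearest training samples in the Euclidean metric. They may be reported in any order, and ties may be broken in any way. The samples are kept in an array, which preprocessing may reorder, and they are reported by their positions in it.

The machine performs real arithmetic and comparisons in unit time. It can also take the floor of a real number when the result fits in a word. Words have length logarithmic in the size of the index and support the usual integer and bit operations, including the most significant bit. The only real numbers stored by our algorithm are the sample coordinates.

Fix $0<\varepsilon\le1/d$. The letters $C$ and $c$ denote positive constants, varying from line to line, that depend only on $d,\varepsilon,\alpha,\beta$. From here on, constants hidden by $O(\cdot)$ are absolute.

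*Preprocessing:* Divide $1,\dots,n$ into consecutive *groups* $[\kappa,\kappa']$, starting from $\kappa=1$. Put $g=\lfloor\varepsilon\kappa/3\rfloor$. If $g<2d+2$, the group is *short* and $\kappa'=\kappa$. Otherwise it is *long* and $\kappa'=\min(n,\kappa+g)$. Thus $\kappa'\le2\kappa$, and at most $C$ groups begin in any interval $[2^i,2^{i+1})$.

Each group has its own tables. Let $m$ be the least power of two with $m^d\ge4^dn/\kappa$, and put $N=m^d$. Then

$$4^dn/\kappa\le N<8^dn/\kappa.\tag{2}$$

We describe a test sample $q$ by bounded parameters. Let $p$ be the point of $I$ nearest to $q$, and set

$$h_i=|q_i-p_i|,\qquad H=\max(1,h_1,\dots,h_d),\qquad a=1/H,\qquad b_i=h_i/H.$$

For $\theta=(a,p,b)$ and $x\in I$, define

$$E_\theta(x)=a|x-p|^2+2\sum_{i=1}^d b_i|x_i-p_i|.\tag{3}$$

Since $|x_i-q_i|=|x_i-p_i|+h_i$, we have $|x-q|^2=|h|^2+HE_\theta(x)$. Hence $E_\theta$ ranks the training samples by their distance from $q$.

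The *ladder* consists of the $\ell=1+\log_2N$ intervals

$$[0,1/N],\ [1/N,2/N],\ [2/N,4/N],\ \dots,\ [1/2,1].$$

An axis $i$ can be set in $m+2\ell$ ways:

- In an *inner* setting, $b_i=0$ and $p_i$ ranges over one of the $m$ equal parts of $[0,1]$.
- In an *outer* setting, $p_i$ is fixed at $0$ or $1$ and $b_i$ ranges over a ladder interval.

A *cell* is a box of parameters of one of two kinds. In the first kind, $a=1$ and every axis has a setting. In the second, $a$ ranges over a ladder interval, one designated axis has $b_i=1$ and $p_i$ fixed at $0$ or $1$, and every other axis has a setting. The designated axis counts as outer.

Every test sample has its parameters in a cell, and every cell has exactly $d$ free coordinates. The number of cells is

$$(m+2\ell)^d+2d\ell(m+2\ell)^{d-1}\le CN.\tag{4}$$

The $N$ cells with no outer axis are called *inner*. The others are *outer*, and there are at most $C\ell m^{d-1}$ of them, because $\ell\le Cm$.

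We next give each cell a scale. For $t>0$, with $t/0=\infty$, put

$$w_i(t)=\min\{1,\sqrt{t/a},\,t/b_i\},\qquad W_\theta(t)=\prod_{i=1}^d w_i(t).\tag{5}$$

Let $\theta^*$ be the corner of the cell with the largest $a$ and $b_i$ and the smallest $p_i$. Let $\tau$ be the least integer power of two with $W_{\theta^*}(\tau)\ge1/N$. For $\theta$ in the cell, the *score* of $x\in I$ is

$$Y_\theta(x)=1+E_\theta(x)/\tau.\tag{6}$$

The ordered scores of the training samples are written $Y_{\theta,1}\le\dots\le Y_{\theta,n}$.

At *level* $j$, each free coordinate of the cell is cut into $2^j$ equal parts, giving $2^{dj}$ *subcells*. Put

$$\delta=2^{-j},\qquad \eta=10d\delta,\qquad \lambda=\frac{1+\eta}{1-\eta}.$$

Tables use only levels $j\ge j_0$, where the constant $j_0$ is chosen in Section III. At these levels $\eta\le1/3$, so $\lambda\le2$. A subcell with center $\theta$ has a *sure list* and a *doubtful list*,

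$$\begin{aligned}A&=\{X_i:\ Y_\theta(X_i)<Y_{\theta,\kappa}/\lambda\},\\ D&=\{X_i:\ Y_{\theta,\kappa}/\lambda\le Y_\theta(X_i)\le\lambda Y_{\theta,\kappa'}\}.\end{aligned}\tag{7}$$

The subcell is *good* if

$$|D|\le\max(2d+1,\ \varepsilon\kappa).\tag{8}$$

For example, suppose that $\kappa=\kappa'=2$, $\lambda=1.1$, and the smallest scores are $1.2,\ 2.0,\ 2.1,\ 3.0$. Then the first sample is sure, the next two are doubtful, and the rest are discarded.

The following procedure is applied to every cell of every group.

```
procedure MAKE TABLE(cell);
begin
   j ← j0;
   while some subcell of level j is not good do j ← j + 1;
   store j;
   for each subcell of level j do store the entry (A, D)
end;
```

Write $J$ for the final level and $T=2^{dJ}$ for the number of entries.

Two standard tools are used to store the tables. The Elias code [16] writes an integer $z\ge1$ in at most $1+2\log_2z$ self-delimiting bits, and is decoded in constant time when $z$ fits in a word. Also, a string of $S$ bits can be supplemented in $O(S)$ time by $O(S)$ bits so that *rank* (the number of ones in a prefix) and *select* (the position of the $i$th one) take constant time [17].

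Let $m_1$ and $N_1$ be the values of $m$ and $N$ for $\kappa=1$. Divide $I$ into $N_1$ cubical *buckets* of side $1/m_1$, and arrange the samples by the lexicographic order of their buckets. Store a string with a one for each bucket, followed by a zero for each of its samples. Select then gives the position at which any bucket begins.

In an outer cell, each list is stored as its length, its first position, and the gaps between its successive positions, all in the Elias code.

In an inner cell, each list is split into maximal runs of consecutive positions, and we store the number of runs and their endpoints. The bucket at the lowest corner of the cell is its *anchor*. An endpoint is named by the offset $v\in\mathbb Z^d$ of its bucket from the anchor and by its rank within that bucket.

To write $v$, fix an enumeration of $\mathbb Z^d$ by nondecreasing maximum norm. If $v$ is among the first $\lceil\sqrt n\rceil$ vectors, we write its place in the enumeration, and one shared table converts this into a difference of bucket numbers. Otherwise $(2|v|_\infty+1)^d>\sqrt n$, and we write the bucket number itself. A flag bit distinguishes the cases. In both, the bucket is named in at most $C\log(2+|v|_\infty)$ bits and recovered in $O(1)$ time.

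The *record* of a cell consists of $J$, the length of its longest entry, and all its entries padded to that length. The records are concatenated, and select on a string marking their beginnings locates any of them. Rank on a string of $n$ bits gives the group of $k$. For each group we also keep $m$, $N$, $\ell$, and the number of preceding records.

*Searching:* The search reads one entry and does not backtrack.

```
procedure SEARCH(q, k);
begin
   find the group of k;
   compute the parameters of q and a cell containing them;
   read J and find a subcell of level J containing them;
   decode the entry (A, D);
   if |D| = 1 then report A and D
   else begin
      calculate the squared distance from q to each member of D;
      report A and the k − |A| nearest members of D
   end
end;
```

Parameters on the boundary of a cell or subcell are assigned by a fixed rule.

## III. Performance Analysis

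Until we sum the costs, fix a group and one of its cells. The cell, its subcells, and $\tau$ do not depend on the training samples.

*Stability of the Scores:* We first show that every $\theta$ in the cell satisfies

$$\tau\ge\frac1N,\qquad \tau\ge\frac a{m^2},\qquad \frac1N\le W_\theta(\tau)<\frac{4^d}N\le1.\tag{9}$$

We have $W_\theta(1)=1$. Either $a=1$ or some $b_i=1$, and $d\ge2$, so $W_\theta(t)\le t$ for $t\le1$. Thus $\tau$ exists and is at least $1/N$. The second inequality follows from $m^{-d}\le W_{\theta^*}(\tau)\le(\tau/a^*)^{d/2}$ and $a\le a^*$.

The minimality of $\tau$ gives $W_{\theta^*}(\tau)\le2^dW_{\theta^*}(\tau/2)<2^d/N$. A coefficient $a^*$ or $b_i^*$ can make $w_i(\tau)$ smaller than one only if it exceeds $\tau\ge1/N$. Such a coefficient varies by at most a factor of two in the cell. Hence $W_{\theta^*}(\tau)\le W_\theta(\tau)\le2^dW_{\theta^*}(\tau)$, which proves (9).

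Let $\theta$ and $\theta'$ lie in one subcell of any level $j\ge0$. Then

$$|a-a'|\le\delta(a+1/N),\qquad |b_i-b_i'|\le\delta(b_i+1/N),\qquad |p-p'|\le\sqrt d\,\delta/m.$$

On each axis, either $p_i=p_i'$ or $b_i=b_i'=0$. Therefore

$$E_{\theta'}(x)-E_\theta(x)=(a'-a)|x-p|^2+2\sum_i(b_i'-b_i)|x_i-p_i|+a'\big(|x-p'|^2-|x-p|^2\big).$$

The first two terms together have absolute value at most $\delta(E_\theta(x)+3d/N)$. For the last term, use $a'\le2a+1/N$ and

$$\big||x-p'|^2-|x-p|^2\big|\le\frac{2\sqrt d\,\delta}m|x-p|+\frac{d\delta^2}{m^2}\le\delta\Big(|x-p|^2+\frac{2d}{m^2}\Big).$$

Its absolute value is thus at most $\delta(2E_\theta(x)+4da/m^2+3d/N)$. By (9), the total is at most $\delta(3E_\theta(x)+10d\tau)$. Dividing by $\tau$ gives

$$|Y_{\theta'}(x)-Y_\theta(x)|\le10d\delta\,Y_\theta(x)\qquad(x\in I).\tag{10}$$

In particular, taking $j=0$, the score of a point varies over the cell by at most the factor $L=1+10d$.

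*Correctness and Search Time:* Let $\theta'$ be the parameters of $q$, let $\theta$ be the center of their subcell, and let $\kappa\le k\le\kappa'$. By (10), in passing from $\theta$ to $\theta'$ each score, and hence each ordered score, changes by a factor in $[1-\eta,1+\eta]$. A sample $X_i\in A$ therefore satisfies

$$Y_{\theta'}(X_i)<(1-\eta)Y_{\theta,\kappa}\le Y_{\theta',k},$$

while a sample outside $A\cup D$ satisfies

$$Y_{\theta'}(X_i)>(1+\eta)Y_{\theta,\kappa'}\ge Y_{\theta',k}.$$

Every correct answer thus contains $A$ and is contained in $A\cup D$. Moreover $|A|<k\le|A|+|D|$. This proves that SEARCH is correct in both branches.

The parameters, the cell number, the anchor, and the subcell number each take $O(d)$ steps. Here the ladder interval of a number $z$ is read from the most significant bit of $\lfloor Nz\rfloor$. Decoding takes $O(|A|+|D|)$ steps. The distances take $O(d|D|)$ steps, and selection among them takes $O(|D|)$ steps in the worst case [18]. If $n_c$ is the number of distance calculations, (8) gives

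$$n_c\le\max(2d+1,\varepsilon k),\qquad \text{search time}=O(d+k+dn_c)=O(d^2+k).\tag{11}$$

It remains to show that the tables are finite, small, and quickly built.

*Volume Estimates:* Fix $\theta$ in the cell and write $W=W_\theta$. Clearly $W(ut)\le u^dW(t)$ for $u\ge1$. We also have

$$W(st)\le sW(t)\qquad\text{if } W(t)<1\text{ and }0<s\le1.\tag{12}$$

Indeed, if $t<a$, then $w_i(st)\le\sqrt s\,w_i(t)$ for every $i$, and $d\ge2$. If $t\ge a$, some factor equals $t/b_i<1$. That factor shrinks by at least the factor $s$, and the others do not increase.

Put $G(u)=\operatorname{vol}\{x\in I:E_\theta(x)\le u\tau\}$. The box

$$\{x\in I:\ |x_i-p_i|\le w_i(t)\text{ for all }i\}\tag{13}$$

has volume between $W(t)$ and $2^dW(t)$. It contains $\{E_\theta\le t\}$ and is contained in $\{E_\theta\le3dt\}$. Together with (9) and (12), this gives

$$G(u)\le\frac{8^d\max(u,u^d)}N\quad(u>0),\qquad G(3du)\ge\min\Big(1,\frac uN\Big)\quad(u\ge1).\tag{14}$$

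For the second bound, either $W(u\tau)=1$, or (12) gives $W(u\tau)\ge uW(\tau)$.

Contraction toward $p$ by a factor $s\le1$ maps $I$ into itself and multiplies $E_\theta$ by at most $s$. Hence $G(sv)\ge s^dG(v)$. It follows that $G$ is continuous and that $G(v)-G(u)\le dG(v)(v-u)/v$ for $0\le u<v$. By (14),

$$\operatorname{vol}\{x\in I:\ y\le Y_\theta(x)\le y'\}\le\frac{d\,8^d(y')^{d-1}(y'-y)}N\qquad(1\le y\le y').\tag{15}$$

The number of training samples in a fixed set is a sum of independent indicators. We use three standard facts about such a sum with mean $\mu$:

- It is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
- It is at least an integer $r\ge1$ with probability at most $(e\mu/r)^r$.
- For fixed $\nu$, its $L^\nu$ norm is at most a constant times $1+\mu$.

Take $y=1+3du$ with $u\ge1$. If $G(3du)=1$, then almost surely all scores are at most $y$. Otherwise (1), (2), and (14) show that the expected number of such scores is at least $\alpha8^{-d}\kappa u$. This is at least $2\kappa'$ once $u\ge C$. The first fact now gives

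$$\Pr[Y_{\theta,\kappa'}>y]\le Ce^{-cy}\qquad(y\ge0).\tag{16}$$

*Near Ties:* Consider a subcell with center $\theta$ at a level $j$ with $\eta\le1/3$. Call it *$r$-crowded* if some interval $[y,\lambda^2y]$, with $0<y\le Y_{\theta,\kappa'}$, contains the scores of at least $r$ samples. We use $r=2$ or $r=2d+2$ in a short group, and $r=g$ in a long group. In all these cases $\kappa\le Cr$. We claim that

$$\Pr[r\text{-crowded}]\le C\delta^{\sigma-3/2},\qquad \sigma=\min(r,2d+2).\tag{17}$$

By (16), the event $Y_{\theta,\kappa'}>j^2$ has probability at most $Ce^{-cj^2}$. Outside it we may take $1\le y\le j^2$, since all scores are at least one. The interval $[y,\lambda^2y]$ then lies in one of the fixed intervals $[\lambda^i,\lambda^{i+3}]$ with $1\le\lambda^i\le j^2$.

Since $2\eta\le\lambda-1\le3\eta$, there are at most $Cj/\delta$ fixed intervals. By (1), (2), and (15), each holds an expected number of at most $C\kappa j^{2d}\delta$ scores. It holds $r$ or more with probability at most

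$$\min\{1,(Cj^{2d}\delta)^r\}\le(Cj^{2d}\delta)^\sigma.$$

The total probability is at most $Ce^{-cj^2}+Cj^{1+2d\sigma}\delta^{\sigma-1}$. Since $\delta=2^{-j}$, this proves (17), with a constant independent of $j_0$.

We can now choose $j_0$. Fix $q$, and let $k$ belong to a short group. The subcell of $q$ at each level is nonrandom. A distance is calculated only if one of these subcells, at some level $j\ge j_0$, is $2$-crowded. Even then $n_c\le6d+6$, by (8) and the definition of a short group. Hence

$$\mathbb E[n_c]\le(6d+6)\sum_{j\ge j_0}C2^{-j/2}.$$

Choose $j_0$ so that this is at most $\varepsilon$ and $10d\,2^{-j_0}\le1/3$. In a long group, (8) already gives $n_c\le\varepsilon k$. Therefore, for every fixed $q$ and $k$,

$$\mathbb E[n_c]\le\varepsilon k.\tag{18}$$

*Number of Entries:* In a short group, a subcell that is not $(2d+2)$-crowded has $|D|\le2d+1$, so it is good.

In a long group, suppose that a subcell is not $g$-crowded. Each of the intervals $[Y_{\theta,\kappa}/\lambda,Y_{\theta,\kappa}]$ and $[Y_{\theta,\kappa'},\lambda Y_{\theta,\kappa'}]$ then holds fewer than $g$ scores. Fewer than $g$ scores lie strictly between them. Thus $|D|<3g\le\varepsilon\kappa$, and the subcell is good.

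By (17), a given subcell fails to be good with probability at most $C\delta^{2d+1/2}$. There are only $\delta^{-d}$ subcells at its level. Consequently,

$$\Pr[J>j]\le C2^{-(d+1/2)j}\quad(j\ge j_0),\qquad \mathbb E\big[T^{1+1/(4d)}\big]=\mathbb E\big[2^{(d+1/4)J}\big]\le C.\tag{19}$$

In particular, all tables are finite with probability one.

The cost of an entry is not independent of $T$, and we handle this as follows. Put $U=Y_{\theta^*,\kappa'}$ and $\nu=8d+2$. Suppose that a cost $Z\ge0$ satisfies $Z\le Z_u$ on the event $U\le u$, for $u=2,4,8,\dots$, where $Z_u\ge0$ and $\|Z_u\|_\nu\le Cu^dz$ for a number $z$. Since $4d/(4d+1)+2/\nu=1$, Hölder's inequality, (16), and (19) give

$$\mathbb E[TZ]\le\sum_{u=2,4,\dots}\|T\|_{1+1/(4d)}\,\|Z_u\|_\nu\,\Pr[U\ge u/2]^{1/\nu}\le Cz.\tag{20}$$

*Storage:* The length of a record is at most $CT$ times that of its longest entry.

In an outer cell, each list has at most $C\kappa$ members, and its gaps sum to at most $n$. Since $\log_2z\le\log_2N+z/N$ and $n/N\le\kappa$, an entry takes at most $C\kappa\ell$ bits. By (19), the outer records of a group have expected total length at most

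$$C\ell m^{d-1}\cdot\kappa\ell\le Cn\ell^2/m.\tag{21}$$

In an inner cell, $\tau=m^{-2}$ and $Y_\theta(x)=1+m^2|x-p|^2$. Suppose that $U\le u$. In every entry, each of $A$ and $A\cup D$ is then the set of samples in an open or closed ball, possibly empty, centered in the cell and of radius at most $\sqrt{2Lu}/m$. By (2), $m_1/m\le2\kappa^{1/d}$. All buckets meeting these balls therefore have offsets $|v|_\infty\le\rho$, where $\rho=C\sqrt u\,\kappa^{1/d}\ge1$.

Let $M$ be one plus the largest number of samples in a bucket with such an offset. There are at most $C\rho^d$ of these buckets, and the count in each has mean at most $\beta$. Thus $\mathbb E[M^{2\nu}]\le C\rho^d$, and $\|M^2\|_\nu\le C\rho^{1/8}$.

Call a line of buckets parallel to the last axis a *row*. One of our balls meets at most $C\rho^{d-1}$ rows. In each row, the buckets wholly inside the ball are consecutive, so their samples occupy consecutive positions. Its remaining samples lie in buckets meeting the sphere. There are at most $C\rho^{d-1}$ such buckets, because they lie in a shell whose thickness is $2\sqrt d$ bucket sides.

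It follows that $A$, $A\cup D$, and their difference $D$ each have at most $C\rho^{d-1}M$ runs. Every entry then has length at most

$$C\rho^{d-1}M\log(2\rho M)\le Z_u:=C\rho^{d-3/4}M^2,$$

and

$$\|Z_u\|_\nu\le C\rho^{d-1/2}\le Cu^d\kappa^{1-1/(2d)}.$$

By (20), the $N$ inner records have expected total length at most

$$CN\kappa^{1-1/(2d)}\le Cn\kappa^{-1/(2d)}.\tag{22}$$

At most $C$ groups begin in each interval $[2^i,2^{i+1})$, and at most $C$ groups share a value of $m$. Also, $m$ is a power of two and $\ell=1+d\log_2m$. Hence (21) and (22) both sum over all groups to at most $Cn$. The marker string and its select structure multiply this by a constant. The other two strings, the offset table, and the group data add at most $Cn$ bits.

*Preprocessing Time:* Call a product of dyadic intervals in $I$ a *standard box* if its volume is at least $1/N_1$ and one of the following holds:

- it is a cube;
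- it touches a facet of $I$ perpendicular to one of its shortest sides.

For each standard box we temporarily list its samples in order of position.

Every standard box other than $I$ lies in a larger standard box of at most $2^d$ times its volume. For a cube, take its dyadic parent. Otherwise, keep the shortest side named in the definition and double another side of length less than one; if there is none, double the shortest side itself. By filtering the list of the larger box, we obtain the list of a box of volume $2^{-l}$ in expected time $Cn2^{-l}$.

The cubes cost $Cn\log n$ in all. A box of volume $2^{-l}$ has shortest side at most $2^{-l/d}$, so there are at most $C(l+1)^d2^{l-l/d}$ standard boxes of the second kind with this volume. Their total cost is at most $Cn\sum_l(l+1)^d2^{-l/d}\le Cn$.

Now consider a cell and a power of two $y\ge1$. The set $\{Y_{\theta^*}\le y\}$ lies in the box (13) for $\theta^*$ and $t=y\tau$. It is covered by at most $3^d$ dyadic boxes whose sides are the numbers $w_i(y\tau)$ rounded up to powers of two. By (9), their volumes lie between $1/N$ and $Cy^d/N$.

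These boxes are standard. In an inner cell they are cubes. In an outer cell the least $w_i$ is attained on an outer axis, where $p_i\in\{0,1\}$, and a single interval touching the facet suffices on that axis. By merging and filtering their lists, we obtain the samples with $Y_{\theta^*}\le y$ in order of position.

Try $y=1,2,4,\dots$ until at least $\kappa'$ samples are found, and compute $U$. Then list the *pool* of samples with $Y_{\theta^*}\le2L^2U$. Let $Z$ be the work just described, which also bounds the size of the pool. If $U\le u$, then $Z$ is at most $C$ times the number and total length of the covering lists for $y\le4L^2u$. This quantity has $L^\nu$ norm at most $Cu^d\kappa$.

For any $\theta$ in the cell, $Y_{\theta,\kappa'}\le LU$. Every sample with $Y_\theta\le2Y_{\theta,\kappa'}$ therefore belongs to the pool. The entry of any subcell can thus be found by selection and scanning within the pool, in time $CZ$. Fewer than $2T$ subcells are tried, so (20) bounds the expected time for the cell by $C\kappa$. Finding $\tau$ takes a further $C\log N$ steps.

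By (2) and (4), a group costs at most $Cn+CN\log N$. There are at most $C\log n$ groups, and their values of $N$ sum to at most $Cn$. Writing the padded records takes time at most proportional to their length. The total expected time is at most $Cn\log n$. With (11), (18), and (19), we have proved the following.

**Theorem 1:** *Let $d,n\ge2$ and $0<\varepsilon\le1/d$, and let the independent training samples satisfy (1). On the machine of Section II, the following statements hold.*

1. *With probability one, SEARCH finds $k$ nearest neighbors for all $q\in\mathbb R^d$ and all $1\le k\le n$. Each search takes $O(d^2+k)$ steps and at most $\max(2d+1,\varepsilon k)$ distance calculations.*
2. *For each fixed $q$ and $k$, the expected number of distance calculations is at most $\varepsilon k$, and the expected time is $O(d+k)$.*
3. *Besides the reordered samples, the index has expected size at most $Cn$ bits. It is built in expected time at most $Cn\log n$.*

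*The constants in the search times are absolute, and $C$ depends only on $d,\varepsilon,\alpha,\beta$.*

Other regions can be treated if the test samples stay inside them. Suppose that the lower bound in (1) holds only on a closed set $K\subset I$. Assume that every ball of radius $t\le\sqrt d$ centered in $K$ meets $K$ in volume at least $c_Kt^d$, as is true for a convex body. Assume also that we can decide in constant time whether a cube meets $K$. Then Theorem 1 holds for all $q\in K$, with $C$ depending on $K$ as well.

To see this, build tables only for the inner cells that meet $K$. The lower bound on $f$ was used only in (16). If a cell meets $K$ at $z$ and $y\ge C$, then $\{Y_\theta\le y\}$ contains all points of $I$ within $\sqrt y/(2m)$ of $z$. This set is either all of $I$ or meets $K$ in volume at least $cy/N$. Thus (16) holds as before.

## IV. Lower Bound and Conclusions

The term $d^2$ in Theorem 1 comes from calculating about $2d$ distances, and no other method can avoid it. The proof follows the faces of a polyhedron, in the spirit of Yao and Rivest [19]. It then uses the classical transcendence degree argument of Motzkin and Belaga (see [20]).

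Consider any deterministic search on our machine, with any fixed word length. Its memory may hold any finite collection of words and real numbers prepared from the samples. Real constants of the program count as stored numbers. Reading a real number or reporting a neighbor costs a step. Let $1\le k\le n-d$. With probability one, the $nd$ sample coordinates are algebraically independent over $\mathbb Q$, and we assume this. In particular, no $d+1$ samples lie on a hyperplane and no $d+2$ lie on a sphere.

First, there is a sphere through $d+1$ samples with exactly $k-1$ samples inside. Take the $d$ vertices of a facet of the convex hull. Move the center of a sphere through them along its line of possible centers, starting far out on the side without samples. The other $n-d$ samples enter the sphere one at a time and stay inside. Stop when the $k$th reaches it.

Call the samples on this sphere $z_0,\dots,z_d$, and let $S$ consist of $z_0$ and the samples inside. The test samples for which $S$ is a correct answer form a closed convex polyhedron $V$. In its interior, $S$ is the only correct answer. For $0\le j\le d$, put

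$$\Lambda_j=\{q:\ |q-z_0|=|q-z_1|=\dots=|q-z_j|\},\qquad V_j=V\cap\Lambda_j,$$

so that $\Lambda_0=\mathbb R^d$. Near the center of the sphere, $V$ is defined by the $d$ independent linear inequalities $|q-z_0|^2\le|q-z_i|^2$. Hence $V_j$ has nonempty interior in $\Lambda_j$. For $j<d$, it lies on one side of $\Lambda_{j+1}$ within $\Lambda_j$.

We may assume that the worst-case time is finite. Each comparison and each floor operation has finitely many outcomes, so there are finitely many computation paths. The test samples following one path form a semialgebraic set, defined over the field generated by the stored reals read on that path. The closures of those sets whose output is $S$ are subsets of $V$, and they cover $V$.

For $j=0,1,\dots,d-1$ in turn, discard each remaining closure whose intersection with $\Lambda_j$ has empty interior in $\Lambda_j$. The discarded intersections have a nowhere dense union. The remaining sets are closed, so they still cover $V_j$, and hence $V_{j+1}$. Some closure $P\subset V$ therefore survives, and $P\cap\Lambda_j$ has nonempty interior in $\Lambda_j$ for every $j<d$.

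Let $F$ be the field generated by the stored reals read on the path of $P$, and let $R$ be the field of real numbers algebraic over $F$. By the Tarski–Seidenberg theorem, taking closures preserves semialgebraic sets defined over $R$, so $P$ is such a set. We show by induction that $\Lambda_0,\dots,\Lambda_{d-1}$ are defined over $R$.

Suppose that $\Lambda_j$ is, with $j\le d-2$, and choose affine coordinates on it over $R$. Let $\Phi$ be the product of the nonzero polynomials in a description of $P\cap\Lambda_j$ over $R$. Then $\Phi$ vanishes on the boundary of this set in $\Lambda_j$. That boundary contains $P\cap\Lambda_{j+1}$, because $P\cap\Lambda_j$ lies on one side of $\Lambda_{j+1}$. Thus $\Phi$ vanishes on an open part of $\Lambda_{j+1}$, and so on all of it. The affine equation of $\Lambda_{j+1}$ is therefore a factor of $\Phi$. When one coefficient of this factor is normalized to one, all its coefficients are real and algebraic over $R$, so they belong to $R$. This completes the induction.

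Let $B$ be the matrix with rows $z_1-z_0,\dots,z_d-z_0$. Its $d^2$ entries are algebraically independent. Write $B=B_1B_2$, with $B_1$ lower triangular and $B_2$ upper triangular with unit diagonal. The $d^2$ free entries of the two factors generate the entries of $B$, so they too are algebraically independent.

For $j<d$, the first $j$ rows of $B$ span the normal space of $\Lambda_j$, which is defined over $R$. Row $j$ of $B_2$ is the unique vector in this space whose first $j$ coordinates are $0,\dots,0,1$. Its entries therefore lie in $R$. Thus $R$, and hence $F$, has transcendence degree at least $d(d-1)/2$. The path must read at least that many real numbers. It also reports $k$ neighbors, and we obtain the following.

**Theorem 2:** *Let the independent training samples have densities, and let $1\le k\le n-d$. With probability one, every deterministic search on this machine that is correct for all $q\in\mathbb R^d$ has worst-case time at least $\max\{k,\ d(d-1)/2\}$, regardless of its storage and preprocessing.*

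In conclusion, for samples satisfying (1) and $k\le n-d$, the deterministic worst-case time for finding $k$ nearest neighbors on this machine is almost surely $\Theta(d^2+k)$. For fixed dimension and density bounds, one index of linearly many bits on the average attains this order for all $k$. In the plane, a nearest neighbor never requires more than five distance calculations.

These results are theoretical, and no simulations were performed. Each cell has at least $(30d)^d$ entries, so the saving in storage over the ordered partition appears only for extremely large $n$. Distributions with unbounded support, such as the normal distribution simulated in [1], are not covered by Theorem 1.
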